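\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{\Large\bf Zero-Gradient-Sum Cutting Algorithms for Distributed Convex Optimization: Curvature-Free Exponential Convergence on Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper presents distributed algorithms that minimize a sum of arbitrary continuous convex functions over a known convex body in $\R^n$, given a bound on the ranges of the functions, and that converge exponentially at a rate independent of the functions. The algorithms rest on the Lyapunov function of the Zero-Gradient-Sum algorithms of Lu and Tang, which is shown to make high-precision summation of subgradients unnecessary. On a synchronous, time-varying network with doubly stochastic weights, known size $N$, and known mixing time $\tau$, messages of $O(n\log(nN\tau))$ bits yield the rate $\Omega(1/(n\tau\log(nN)))$ per round, local computation not being counted. Between two nodes, relative accuracy $\varepsilon$ costs $O(n^2\log(2n)\log(n/\varepsilon))$ bits. We also prove that on the cube, for $n\ge5$ and for $\varepsilon$ small enough in terms of $n$, every two-node protocol, even a randomized one, needs $\Omega(n^2\log(1/\varepsilon))$ bits. In this high-accuracy regime, the two results close the gap left by Tsitsiklis and Luo in 1987, up to a factor $\log n$.
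\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies how fast $N$ nodes, each of which observes a convex function $f_i$ on a common convex body $\X\subset\R^n$, can find by talking to their neighbors a point
\begin{align}
x^*\in\operatornamewithlimits{arg\,min}_{x\in\X}F(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x).\label{eq:prob}
\end{align}
Distributed averaging is a special case of \eqref{eq:prob}, and it converges exponentially at a rate that is unaffected by the data. Our question is whether the same can be true of \eqref{eq:prob} in general, over links that may switch and that carry finitely many bits, and if so, at what rate.

The exponential rates available over such links depend on the functions. Lu and Tang \cite{LuTang12}, building on \cite{LuTRB11}, introduced the {\em Zero-Gradient-Sum} (ZGS) algorithms as a generalization of consensus. For strongly convex $f_i$'s, they bounded the rates of these algorithms from both sides in terms of the network and the curvatures of the $f_i$'s. Later methods, including gradient tracking \cite{Nedic17, Qu18}, optimal accelerated methods \cite{Scaman17, Kovalev21}, and quantized methods \cite{Magnusson20}, have rates that vanish as the condition number grows. For general convex $f_i$'s, the guarantees of subgradient methods \cite{Nedic09} and of their optimal successors \cite{Scaman18, Kovalev24} are polynomial in $1/\varepsilon$, where $\varepsilon$ is the accuracy. The lower bounds that accompany the optimal methods let $n$ grow, so they do not answer the question for a given $n$.

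For a given $n$, cutting-plane methods do converge exponentially on all convex functions \cite{Nemirovski83}, and polyhedral approximations have been used over networks \cite{Burger14}. If exact real sums can be formed, say along a fixed spanning tree, such a method is easily distributed. Otherwise, there is an obstacle: near $x^*$ the local subgradients are large and nearly cancel, so each cut seems to call for a sum with about $\log(1/\varepsilon)$ correct digits. The total cost is then of order $\log^2(1/\varepsilon)$, and exponential convergence is lost. The obstacle is present even for $N=2$. In that case, Tsitsiklis and Luo \cite{Tsitsiklis87} showed that for Lipschitz convex functions on a cube, the number of bits needed is
\begin{align}
\Omega(n\log(1/\varepsilon))\quad\text{and}\quad O(n^2\log(1/\varepsilon)\log(n/\varepsilon)).\label{eq:TL}
\end{align}
They removed the second logarithm for $n=1$ and for well-conditioned functions, and left the general gap open. More recent bit bounds \cite{Vempala20, Ghadiri24} use a precision that grows with the accuracy or the input length. The quadratic lower bounds in \cite{Vempala20} concern exact problems with $L$-bit coefficients, which can require an accuracy exponentially small in $nL$. To the best of our knowledge, neither the power of $\log(1/\varepsilon)$ nor the power of $n$ in \eqref{eq:TL} has been determined.

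In this paper, we determine both powers as $\varepsilon\rightarrow0$, and we answer the question above. We first observe that a bound on the ZGS Lyapunov function lets a {\em single} node make a valid cut whenever its subgradient is far from its share of a zero sum. When no node can do so, a sum of fixed precision either yields a cut or halves the bound. This leads to {\em ZGS cutting algorithms}, which reach relative accuracy $\varepsilon$ with $O(n\log(n/\varepsilon))$ subgradients per node (Theorem~\ref{thm:iter}). We then show that they converge exponentially, at a rate free of the $f_i$'s, over finite-capacity, time-varying, doubly stochastic networks with known size and mixing time (Theorem~\ref{thm:rate}). Between two nodes, they use $O(n^2\log(2n)\log(n/\varepsilon))$ bits (Corollary~\ref{cor:bits}). Finally, we prove that on the cube $\Omega(n^2\log(1/\varepsilon))$ bits are necessary for $n\ge5$ and $\varepsilon\le\varepsilon_0(n)$, with no restriction on local computation, randomization, or the number of rounds (Theorem~\ref{thm:lower}). A factor $\log n$ remains between the two bounds, and our $\varepsilon_0(n)$ is very small.

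Several ingredients are borrowed. The zero sum and the Lyapunov function are from \cite{LuTang12, LuTRB11}. The scalar protocol of \cite{Tsitsiklis87} already alternates between progress on the minimizer and progress on the derivative, and confining a solution by means of a duality gap is familiar from safe screening \cite{Fercoq15}. We also use the center-of-gravity method \cite{Nemirovski83} and the quantized averaging rule of \cite{Frasca09}. The lower bound draws on pointer chasing \cite{Nisan93}, the spectral bound for inner products \cite{Chor88}, and the hole-filling device of \cite{Widman71}.

\section{Preliminaries}\label{sec:prel}

Let $\|\cdot\|$ denote the Euclidean norm (the Frobenius norm for matrices), $\|\cdot\|_2$ the spectral norm, and $\mathbb{B}$ the closed unit ball of $\R^n$. A {\em convex body} is a compact convex set with nonempty interior. The following proposition describes the cuts that we will use:

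\begin{proposition}\label{pro:cut}
Let $K\subset\R^n$ be a convex body, let $c$ and $\Sigma$ be the mean and covariance of the uniform distribution on $K$, and let $A=(\frac{n+2}{n}\Sigma)^{1/2}$. Then, $c+A\mathbb{B}\subset K\subset c+nA\mathbb{B}$. Moreover, for any $a\ne0$, the set
\begin{align}
K[a]=\Bigl\{z\in K:a^TA^{-1}(z-c)\le\frac{\|a\|}{4n}\Bigr\}\label{eq:cut}
\end{align}
is a convex body with $\vol K[a]\le\frac34\vol K$.
\end{proposition}

\begin{proof}
The inclusions are Theorem~4.1 in \cite{Kannan95}. For the rest, change coordinates so that $c=0$ and $A=I$, and note that $K[a]$ contains a neighborhood of $0$. By Gr\"unbaum's inequality \cite{Grunbaum60}, $K_+=\{z\in K:a^Tz>0\}$ has volume at least $\frac1e\vol K$. The set $(1-\frac1{4n})K_++\frac1{4n}\frac{a}{\|a\|}$ lies in $K\setminus K[a]$ and has volume at least $\frac3{4e}\vol K>\frac14\vol K$.
\end{proof}

A deterministic {\em two-node protocol} is a procedure in which the bits sent so far determine who speaks next, and the speaker sends a bit that is an arbitrary function of its input and of those bits. The input pairs that produce a given transcript, or a given prefix of one, form a product set called a {\em rectangle} \cite{Kushilevitz97}. A randomized protocol is a probability distribution over deterministic ones. The {\em length} of a protocol is the largest number of bits it can send.

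\section{Problem Formulation}\label{sec:probform}

Consider a set $\V=\{1,\ldots,N\}$ of $N\ge2$ nodes operating in synchronous rounds $t=0,1,\ldots$. The links in round $t$ are described by a doubly stochastic matrix $W(t)$: node $j$ can send one message to node $i\ne j$ if and only if $W_{ij}(t)>0$, and node $i$ knows row $i$ of $W(t)$. The links may be directed, and the nodes need no identifiers. Let $J$ be the $N\times N$ matrix whose entries are all $1/N$. We measure the speed of consensus on the network as follows:

\begin{assumption}\label{asm:net}
The nodes know $N$ and an integer $\tau\ge1$ such that $\|W(t+\tau-1)\cdots W(t)-J\|_2\le\frac12$ $\forall t\ge0$.
\end{assumption}

Suppose each node $i\in\V$ can evaluate subgradients of a function $f_i$ satisfying the following assumption, which involves neither smoothness nor strong convexity:

\begin{assumption}\label{asm:fi}
The nodes know a convex body $\X\subset\R^n$ and a number $\omega_0>0$. For each $i\in\V$, the function $f_i:\X\rightarrow\R$ is continuous and convex, and $\max_\X f_i-\min_\X f_i\le\omega_0$.
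\end{assumption}

Let $x^*$ be any solution of \eqref{eq:prob} and let $F^*=F(x^*)$. The unconstrained problem of \cite{LuTang12} is covered whenever a ball $\X$ containing its minimizer, and a bound $\omega_0$ on that ball, are known.

Our aim is an algorithm whose messages have a fixed number of bits and whose estimates $x_i(t)\in\X$ satisfy
\begin{align}
F(x_i(t))-F^*\le c_1\omega_0e^{-\rho t},\quad\forall t\ge0,\;\forall i\in\V,\label{eq:goal}
\end{align}
where $c_1$ and the rate $\rho>0$ do not depend on the $f_i$'s. We also wish to know how large $\rho$ can be. As in \cite{Tsitsiklis87}, the nodes may store real numbers, and local computation is not counted.

\section{Zero-Gradient-Sum Cutting Algorithms}\label{sec:algo}

In this section, we develop the algorithms. Suppose each node $i$ holds an {\em offset} $y_i\in\R^n$, with $\sum_{i\in\V}y_i=0$. For $\mathbf{y}=(y_1,\ldots,y_N)$ and a convex body $K\subset\X$, let
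\begin{align}
D(\mathbf{y},K)=\frac1N\sum_{i\in\V}\min_{z\in K}\bigl(f_i(z)-y_i^Tz\bigr).\label{eq:D}
\end{align}
To see the connection with \cite{LuTang12}, let the $f_i$'s be differentiable and let $y_i=\nabla f_i(x_i)$ with $x_i\in K$. Then, the zero sum says that $(x_1,\ldots,x_N)$ is on the zero-gradient-sum manifold, and
\begin{align*}
N(F^*-D(\mathbf{y},K))=\sum_{i\in\V}\bigl(f_i(x^*)-f_i(x_i)-\nabla f_i(x_i)^T(x^*-x_i)\bigr)
\end{align*}
is the ZGS Lyapunov function. In \cite{LuTang12}, this function is a tool of analysis. Because it is a sum of nonnegative local terms, however, a known bound on it also tells each node something about the location of $x^*$:

\begin{proposition}\label{pro:local}
Let $\sum_{i\in\V}y_i=0$, let $c,z\in K$, and let $g_i$ be a subgradient of $f_i$ at $c$. Then, $D(\mathbf{y},K)\le F(z)$ and
\begin{align}
(g_i-y_i)^T(z-c)\le N\bigl(F(z)-D(\mathbf{y},K)\bigr),\quad\forall i\in\V.\label{eq:local}
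\end{align}
\end{proposition}

\begin{proof}
Let $d_i(z)$ be $f_i(z)-y_i^Tz$ minus its minimum over $K$. On $K$, we have $d_i\ge0$ and $\sum_jd_j=N(F-D(\mathbf{y},K))$. This gives the first claim, and also $(g_i-y_i)^T(z-c)\le d_i(z)-d_i(c)\le\sum_jd_j(z)$.
\end{proof}

If some residual $g_i-y_i$ is large compared with the Lyapunov function, then \eqref{eq:local} confines all near-optimal points to a halfspace whose boundary passes close to $c$, and no sum is needed. If all the residuals are small, their sum, which equals $\sum_ig_i$, can be found with few digits. To exploit this dichotomy, we need two network operations whose precision does not depend on the desired accuracy:
\begin{itemize}
\item {\em Selection.} Some nodes, possibly none, submit unit vectors. If none does, all nodes learn this. Otherwise, all nodes obtain the same vector $a$, which is within distance $1/(16n^2)$ of a submitted vector.
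\item {\em Averaging.} Each node $i$ submits a vector $u_i$ with $\|u_i\|\le32nN$ and obtains a vector $v_i$ such that
\begin{align}
\sum_{j\in\V}v_j=\sum_{j\in\V}u_j,\qquad\Bigl\|v_i-\frac1N\sum_{j\in\V}u_j\Bigr\|\le\frac1{64n^3},\quad\forall i\in\V.\label{eq:avg}
\end{align}
\end{itemize}
Each realization of these operations gives one member of the following family:

\begin{definition}\label{def:algo}
In a {\em ZGS cutting algorithm}, each node $i$ keeps its own offset $y_i$, initially $0$, and a copy of a common triple $(K,\omega,\hat{x})$. Initially, $K=\X$, $\omega=\omega_0$, and $\hat{x}$ is the centroid of $\X$. In each iteration, every node $i$ computes $c$ and $A$ from $K$ as in Proposition~\ref{pro:cut}, evaluates a subgradient $g_i$ of $f_i$ at $c$, and sets $u_i=A^T(g_i-y_i)/\omega$. The nodes then proceed as follows:
\begin{enumerate}
\item They perform a selection, in which node $i$ submits $u_i/\|u_i\|$ if $\|u_i\|>32nN$. If a vector $a$ is returned, they set $K\leftarrow K[a]$ and end the iteration.
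\item They average the $u_i$'s and perform another selection, in which node $i$ submits $v_i/\|v_i\|$ if $\|v_i\|>1/(2n)$. If a vector $a$ is returned, they set $K\leftarrow K[a]$ and end the iteration.
\item They set $y_i\leftarrow g_i-\omega A^{-T}v_i$ and $\hat{x}\leftarrow c$, and then $\omega\leftarrow\omega/2$.
\end{enumerate}
\end{definition}

Note that $g_i$ exists because $c$ is interior to $\X$, and that the copies of $(K,\omega,\hat{x})$ remain identical although they are never transmitted. The theorem below shows that $\omega$ certifies the accuracy of $\hat{x}$ and decays at a rate that depends only on $n$:

\begin{theorem}\label{thm:iter}
Suppose Assumption~\ref{asm:fi} holds. Then, after $k\ge0$ iterations of any ZGS cutting algorithm: (i) $\sum_{i\in\V}y_i=0$; (ii) $K$ contains every $z\in\X$ with $F(z)\le F^*+\omega/(64n^2)$; (iii) $F(\hat{x})-D(\mathbf{y},K)\le\omega$; and (iv)
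\begin{align}
F(\hat{x})-F^*\le\omega\le64n^2\omega_02^{-k/(4n)}.\label{eq:iter}
\end{align}
\end{theorem}

\begin{proof}
Statements (i)--(iii) hold for $k=0$ by Assumption~\ref{asm:fi}. Suppose they hold at the start of an iteration. For $z\in K$, write $\zeta=A^{-1}(z-c)$, so that $\|\zeta\|\le n$ by Proposition~\ref{pro:cut}.

Assume first that the iteration ends with a cut, and let $z$ be as in~(ii). We claim that every submitted vector $e$ satisfies $e^T\zeta\le1/(16n)$. By~(iii), $F^*-D(\mathbf{y},K)\le\omega$, so that $F(z)-D(\mathbf{y},K)\le2\omega$. Hence, \eqref{eq:local} gives $u_i^T\zeta\le2N$, which proves the claim for Step~1. For Step~2, let $\bar{u}$ and $\bar{g}$ be the averages of the $u_i$'s and $g_i$'s. Due to~(i), $\bar{u}=A^T\bar{g}/\omega$. Since $\bar{g}$ is a subgradient of $F$ at $c$, we have $\bar{u}^T\zeta\le(F(z)-F(c))/\omega\le1/(64n^2)$. By \eqref{eq:avg}, $v_i^T\zeta\le1/(32n^2)$, and the claim follows from $\|v_i\|>1/(2n)$. The selected vector, which has $\|a\|\ge\frac12$, therefore satisfies
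\begin{align*}
a^T\zeta\le\frac1{16n}+\frac{n}{16n^2}\le\frac{\|a\|}{4n}.
\end{align*}
Thus, $z\in K[a]$ and (ii) is preserved. So are (i) and~(iii), because shrinking $K$ cannot decrease $D(\mathbf{y},K)$.

Assume next that the iteration reaches Step~3, so that $\|v_i\|\le1/(2n)$ $\forall i\in\V$. Let $y_i^+$ be the new offsets, and let $\omega$ denote the value before halving. By \eqref{eq:avg}, $\sum_iy_i^+=\sum_i(g_i-\omega A^{-T}u_i)=\sum_iy_i=0$, which is~(i). For every $z\in K$,
\begin{align*}
f_i(z)-(y_i^+)^Tz\ge f_i(c)-(y_i^+)^Tc+\omega v_i^T\zeta\ge f_i(c)-(y_i^+)^Tc-\frac\omega2.
\end{align*}
Minimizing over $z$ and averaging over $i$ give $D(\mathbf{y}^+,K)\ge F(c)-\omega/2$, which is~(iii). Statement~(ii) persists because $\omega$ decreases.

It remains to prove~(iv). Since $x^*\in K$, Proposition~\ref{pro:local} gives $D(\mathbf{y},K)\le F^*$, and the first inequality follows from~(iii). Suppose $h$ of the $k$ iterations reached Step~3, and let $\lambda=\omega/(64n^2\omega_0)=2^{-h}/(64n^2)$. By convexity, $F\le F^*+\lambda\omega_0$ on $x^*+\lambda(\X-x^*)$, so this set lies in $K$ by~(ii). Proposition~\ref{pro:cut} then yields $\lambda^n\le(3/4)^{k-h}\le2^{-(k-h)/3}$. Hence, $k\le h+3n\log_2(1/\lambda)\le4n\log_2(1/\lambda)$, which is the second inequality.
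\end{proof}

By \eqref{eq:iter}, each node evaluates $O(n\log(n/\varepsilon))$ subgradients before the error falls below $\varepsilon\omega_0$, where $\varepsilon\le\frac12$. This is the order required of deterministic methods for a single function on a cube as $\varepsilon\rightarrow0$ \cite{Nemirovski83}.

\begin{remark}\label{rem:ellipsoid}
Centroids are expensive to compute. When $\X$ is a ball, one may instead keep an ellipsoid $K=c+A\mathbb{B}$ and replace $K[a]$ by the smallest ellipsoid containing it, which multiplies the volume by $e^{-\Omega(1/n)}$ \cite[Section~3.3]{Grotschel88}. As the ellipsoids are not nested, let $K'$ be the intersection of $\X$ with the ellipsoid in use at the latest Step~3, initially $K'=\X$. Whenever $c$ is not interior to $K'$, all nodes cut along a common hyperplane separating $c$ from $K'$, without communicating. The proof above, with $D(\mathbf{y},K')$ in~(iii), then gives \eqref{eq:iter} with $4n$ replaced by $O(n^2)$. Each node stores only $O(n^2)$ numbers.
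\end{remark}

\section{Convergence Rate Analysis}\label{sec:rate}

In this section, we bound from below the rate that ZGS cutting algorithms attain per round, and we bound from above the rate that any algorithm can attain. Throughout, $x_i(t)$ is node $i$'s copy of $\hat{x}$ after $t$ rounds. The following theorem shows that the goal \eqref{eq:goal} can be met:

\begin{theorem}\label{thm:rate}
Consider the network of Section~\ref{sec:probform}, and suppose Assumptions~\ref{asm:net} and~\ref{asm:fi} hold. Let $s\in\{1,\ldots,n\}$ and $\ell=\lceil\log_2(4096n^5N^2)\rceil$. Then, there is a deterministic ZGS cutting algorithm, with messages of $O(s\log(nN\tau))$ bits, such that
\begin{align}
F(x_i(t))-F^*\le80n^2\omega_0e^{-\rho t},\quad\forall t\ge0,\;\forall i\in\V,\qquad\text{where }\rho=\frac{s}{35n^2\tau\ell}.\label{eq:rate}
\end{align}
\end{theorem}

\begin{proof}
Let $[\cdot]$ denote entrywise rounding to the nearest multiple of $\Delta=1/(512n^4N\tau)$. Split the $n$ coordinates into $\lceil n/s\rceil$ groups of size at most $s$. Each operation treats the groups in turn and spends $\tau\ell$ rounds on each.

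For averaging, let $w\in\R^N$ collect one coordinate of the $u_i$'s, and apply the rule $w\leftarrow w+(W(t)-I)[w]$ of \cite{Frasca09}. Only rounded numbers are sent, and the sum of the entries is conserved exactly. The rule may be written as $w\leftarrow W(t)w+(W(t)-I)([w]-w)$, where the last term has zero sum and norm at most $2\sqrt{N}\Delta$. On vectors with zero sum, each $W(t)$ is nonexpansive, and any $\tau$ consecutive ones halve the norm. Thus, after $r$ rounds,
\begin{align}
\|w-Jw\|\le2^{-\lfloor r/\tau\rfloor}32nN^{3/2}+4\tau\sqrt{N}\Delta.\label{eq:disagree}
\end{align}
At $r=\tau\ell$, the right-hand side is at most $1/(64n^4)$, which implies \eqref{eq:avg}. Moreover, \eqref{eq:disagree} shows that the entries of $w$ are always $O(nN^{3/2})$, so each rounded entry takes $O(\log(nN\tau))$ bits.

For selection, the submitted vectors are rounded, which moves them by at most $\sqrt{n}\Delta\le1/(16n^2)$. Since $2^{-\ell}<1/N$, any product of $\tau\ell$ consecutive matrices $W(t)$ has only positive entries. Hence, information can pass from any node to any other within $\tau\ell$ rounds. For the first group of coordinates, every node repeatedly forwards the lexicographically largest submitted value it has seen, or a blank if it has seen none. All nodes thereby learn the largest value. Submissions that differ from it are withdrawn, and the next group is treated likewise. In the end, all nodes know the same rounded submission, or know that there was none.

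An iteration thus fits into $3\tau\ell\lceil n/s\rceil\le6n\tau\ell/s$ rounds, so at least $ts/(6n\tau\ell)-1$ iterations are complete after $t$ rounds. Substituting this into \eqref{eq:iter} and using $64\cdot2^{1/4}<80$ and $24/\ln2<35$, we obtain \eqref{eq:rate}.
\end{proof}

With one vector per message, i.e., $s=n$, the rate in \eqref{eq:rate} is the consensus rate $1/\tau$ divided by $O(n\log(nN))$, whatever the $f_i$'s are. On a fixed network, the bits may be counted more sharply:

\begin{corollary}\label{cor:bits}
Suppose Assumption~\ref{asm:fi} holds, $N$ is known, and the nodes are joined by a fixed rooted tree with bidirectional links. Then, for $0<\varepsilon\le\frac12$, a deterministic ZGS cutting algorithm achieves $F(\hat{x})-F^*\le\varepsilon\omega_0$ with $O(n^2\log(nN)\log(n/\varepsilon))$ bits on each link.
\end{corollary}

\begin{proof}
Round to multiples of $1/(128n^4)$. For selection, pass one rounded submission up the tree and broadcast it. For averaging, add the $[u_j]$'s up the tree, broadcast the total, and let $v_i=u_i-[u_i]+\frac1N\sum_j[u_j]$, which satisfies \eqref{eq:avg}. Each operation puts $O(n\log(nN))$ bits on each link, and Theorem~\ref{thm:iter} bounds the number of iterations.
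\end{proof}

We now turn to the opposite direction. The next theorem shows that the factor $n^2$ above is unavoidable, even if each node knows its function completely:

\begin{theorem}\label{thm:lower}
Let $n\ge5$, $m=\lfloor n/5\rfloor$, and $\X=[-1,1]^n$. There is an $\varepsilon_0(n)>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0(n)$. Consider a randomized two-node protocol in which, for all convex $1$-Lipschitz $f_1,f_2:\X\rightarrow[0,1]$, a designated node outputs a point $z\in\X$ satisfying $F(z)-F^*\le\varepsilon$ with probability at least $\frac12$. Then, the length of the protocol is at least $\frac{m^2}{13}\log_2(1/\varepsilon)$.
\end{theorem}

The proof has two parts. We first hide a matrix $S$ in the inputs so that even a rough estimate of $S$ costs about $m^2\log(1/\varepsilon)$ bits. We then build a convex problem that forces the nodes to solve, one after another, $m$ unpredictable linear systems involving $S$. If any of these solves were cheap, repeating it would reveal $S$. Until the end of the proof, the constants in $O(\cdot)$ may depend on $n$, but on nothing else.

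For the first part, let $0<\delta\le1$. Let $G\in\R^{m\times2m}$, $R\in\R^{2m\times m}$, and $Z_1,S\in\R^{m\times m}$ have independent entries uniform on $[0,1]$, and define $Z_2$ by
\begin{align}
Z_1+Z_2+GR=\delta S.\label{eq:hidden}
\end{align}
Node~1 is given $(G,Z_1)$ and node~2 is given $(R,Z_2)$.

\begin{proposition}\label{pro:hidden}
There is an $\alpha>0$, depending only on $m$, with the following property. If a randomized protocol with Borel message maps has length at most $k$, and its transcript determines an estimate $\hat{S}\in[0,1]^{m\times m}$, then
\begin{align}
\Pr\{\|\hat{S}-S\|\le r\}=O(r^\alpha+2^k\delta^{m^2}),\quad\forall r\in(0,1].\label{eq:anti}
\end{align}
\end{proposition}

\begin{proof}
By averaging over the coins, we may assume that the protocol is deterministic. Its transcripts then give at most $2^k$ disjoint Borel rectangles $\mathcal{A}_1\times\mathcal{A}_2$. We restrict them so that the entries of $G,R,Z_1$ lie in $[0,1]$ and those of $Z_2$ lie in $[-2m-1,1]$. For each rectangle, define $h:\R^{m\times m}\rightarrow[0,1]$ by
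\begin{align*}
h(Y)=\int\mathbf{1}_{\mathcal{A}_1}(G,Z_1)\,\mathbf{1}_{\mathcal{A}_2}(R,Y-Z_1-GR)\,dG\,dR\,dZ_1.
\end{align*}
The probability of the rectangle given $S$ is $h(\delta S)$, and the $h$'s of all the rectangles sum to at most $1$ at every point.

We first show that $h$ has a bounded derivative of high order. Let $a_1(G,\Theta)$ and $a_2(R,\Theta)$ be the Fourier transforms of $\mathbf{1}_{\mathcal{A}_1}$ and $\mathbf{1}_{\mathcal{A}_2}$ in their second arguments. The Fourier transform of $h$ is
\begin{align*}
\hat{h}(\Theta)=\int a_1(G,\Theta)\,a_2(R,\Theta)\,e^{-\mathrm{i}\operatorname{tr}(\Theta^TGR)}\,dG\,dR.
\end{align*}
The exponential is a product of $2m$ kernels $e^{-\mathrm{i}x^T\Theta y}$, each pairing a column $x$ of $G$ with the corresponding row $y^T$ of $R$. For invertible $\Theta$, Plancherel's theorem shows that each of these kernels defines an operator on $L^2(\R^m)$ of norm $(2\pi)^{m/2}|\det\Theta|^{-1/2}$. Therefore,
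\begin{align*}
|\det\Theta|^m|\hat{h}(\Theta)|\le(2\pi)^{m^2}\|a_1(\cdot,\Theta)\|_{L^2}\|a_2(\cdot,\Theta)\|_{L^2}.
\end{align*}
By the Cauchy--Schwarz inequality and Plancherel's theorem, the integral of the right-hand side over $\Theta$ is $O(1)$. Let $\mathcal{D}=(\det[\partial/\partial Y_{ij}])^m$, a homogeneous differential operator of order $m^2$. By Fourier inversion, the distribution $\mathcal{D}h$ is a function bounded by $O(1)$. Consequently, $\tilde{h}(Y)=h(\delta Y)$ satisfies $|\mathcal{D}\tilde{h}|=O(\delta^{m^2})$.

Next, we show that this prevents $\tilde{h}$ from concentrating. Applying $\mathcal{D}$ to the polynomial $(\det Y)^m$ gives a positive constant, namely a positively weighted sum of the squares of its coefficients. Multiplying this polynomial by a cutoff and normalizing, we obtain a smooth $\psi$, supported in the unit ball, with $\mathcal{D}\psi=1$ on the ball of radius $\frac12$. Let $\beta=\sup|\mathcal{D}\psi|$. Let $I(r)$ be the integral of $\tilde{h}$ over the ball of radius $r\le1$ centered at the rectangle's estimate $\hat{S}$. Since $\tilde{h}\ge0$, integration by parts gives
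\begin{align*}
I(r/2)-\beta\bigl(I(r)-I(r/2)\bigr)\le\int\tilde{h}(Y)\,(\mathcal{D}\psi)\Bigl(\frac{Y-\hat{S}}{r}\Bigr)dY=O(\delta^{m^2}).
\end{align*}
Hence, $I(r/2)\le\frac{\beta}{1+\beta}I(r)+O(\delta^{m^2})$. Iterating, we get $I(r)=O(r^\alpha I(1)+\delta^{m^2})$ with $\alpha=\log_2(1+1/\beta)$. Finally, the probability in \eqref{eq:anti} is at most the sum of $I(r)$ over the rectangles. The sum of $I(1)$ over the rectangles is $O(1)$, because all the balls lie in a fixed bounded set and the $\tilde{h}$'s sum to at most $1$. This proves \eqref{eq:anti}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\begin{align*}
L=\bigl\lfloor\tfrac13\log_2(1/\varepsilon)\bigr\rfloor,\qquad\delta=2^{-L},\qquad\eta=2^{-\sqrt{L}},\qquad b=\lfloor mL/4\rfloor,\qquad M=100m^2,
\end{align*}
and let $o(1)$ refer to $L\rightarrow\infty$ with $n$ fixed. Suppose a protocol shorter than claimed exists. The function class has a finite $\varepsilon$-net in the uniform norm. Let each node first replace its function by the first member of the net within distance $\varepsilon$. This makes all the maps below Borel, and the error is now at most $3\varepsilon\le3\delta^3$.

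{\em The random instance.} Fix a set $\mathcal{U}$ of $M$ points in the unit ball of $\R^{2m}$, any $2m+1$ of which are affinely independent. For each level $j=1,\ldots,m+1$, partition $\R^{2m}$ by a grid of cubic cells with side $s_j=\eta^{2j-1}$, shifted uniformly at random, and let $r_j=\eta^{2j}$. To each level-$j$ cell $C$ that meets $[-1,1]^{2m}$, assign a table entry $T_j(C)$ uniform on $\mathcal{U}$. The shifts, the entries, and $(G,R,Z_1,S)$ are independent. Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^{2m}$ and equal to $1$ on the concentric cube of side $1-\frac1{2M}$. With $c_C$ denoting the center of $C$, let
\begin{align*}
\varphi(\xi)=-\sum_{j=1}^{m+1}r_j\sum_C\chi\Bigl(\frac{\xi-c_C}{s_j}\Bigr)T_j(C)^T(\xi-c_C).
\end{align*}
The terms of one level have disjoint supports and $r_j/s_j=\eta$, so $\|\nabla^2\varphi\|=O(\eta)$ everywhere.

Write the first $5m$ coordinates of $z$ as $(\xi,p,q)$, where $\xi=(\xi',\xi'')\in\R^m\times\R^m$, $p\in\R^{2m}$, and $q\in\R^m$. Any other coordinates are unused. Define
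\begin{align*}
\tilde{f}_1(z)&=\tfrac12\|\xi\|^2+\varphi(\xi)+\tfrac12\|\xi''+\delta^{-1}(Z_1\xi'+Gp+q)\|^2,\\
\tilde{f}_2(z)&=\Lambda\bigl(\|p-R\xi'\|+\|q-Z_2\xi'\|\bigr).
\end{align*}
Here, $\Lambda=O(\delta^{-2})$ is a nonrandom Lipschitz constant of $\tilde{f}_1$ on a fixed box containing $\X$ and all the points obtained from $z\in\X$ by replacing $(p,q)$ with $(R\xi',Z_2\xi')$. For large $L$, both functions are convex. Node~1 can form $\tilde{f}_1$ from $(G,Z_1)$, the shifts, and the tables, while node~2 can form $\tilde{f}_2$ from $(R,Z_2)$. The inputs are $f_i=\frac12+\gamma\delta^2\tilde{f}_i$, which belong to the stated class for a small enough $\gamma=\gamma(n)>0$. By averaging, we fix the coins so that the protocol is deterministic and succeeds with probability at least $\frac12$ on this random instance.

{\em The minimizer.} By \eqref{eq:hidden} and the choice of $\Lambda$, for $z\in\X$,
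\begin{align*}
\tilde{f}_1(z)+\tilde{f}_2(z)\ge\Phi(\xi):=\tfrac12\xi^TH\xi+\varphi(\xi),\qquad H=\begin{bmatrix}I+S^TS&S^T\\S&2I\end{bmatrix}\ge I,
\end{align*}
with equality if $(p,q)=(R\xi',Z_2\xi')$. Starting from $\xi_0=0$, let $C_j$ be the level-$j$ cell containing $\xi_{j-1}$, and let
\begin{align}
\nu_j=T_j(C_j),\qquad\xi_j=\xi_{j-1}+r_jH^{-1}\nu_j,\qquad j=1,\ldots,m+1.\label{eq:chain}
\end{align}
Call the instance {\em regular} if each $\xi_{j-1}$ lies in the cube concentric with $C_j$ of side $(1-\frac1M)s_j$. Since $\xi_{j-1}$ is independent of the level-$j$ shift, this fails with probability at most $2m(m+1)/M\le0.04$. We have $\|\xi_{m+1}-\xi_{j-1}\|\le2r_j=o(s_j)$. Thus, on a regular instance, the cutoff of each $C_j$ equals $1$ near $\xi_{m+1}$, and
\begin{align*}
\nabla\varphi(\xi_{m+1})=-\sum_{j=1}^{m+1}r_j\nu_j=-H\xi_{m+1}.
\end{align*}
Hence, $\xi_{m+1}$ minimizes the $\frac12$-strongly convex function $\Phi$. As $\|\xi_{m+1}\|=o(1)$, the corresponding $(\xi,p,q)$ is feasible. It follows that the $\xi$-part of a successful output is within $O(\sqrt\delta)=o(r_{m+1})$ of $\xi_{m+1}$.

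Let the designated node append this $\xi$-part to the transcript, rounded to precision $\eta r_{m+1}$, which takes $O(\sqrt{L})$ bits. Since $\frac3{13}<\frac14$, for large $L$ the transcript can then be padded to exactly $m$ blocks of $b$ bits. Let $\Pi_j$ denote the first $j$ blocks.

{\em What the transcript reveals.} For $j=1,\ldots,m+1$, let $\mathcal{F}_j$ consist of the shifts, $(G,Z_1)$, the tables $T_1,\ldots,T_{j-1}$, and $\Pi_{j-1}$. Let $\mathcal{G}_j$ consist of $\mathcal{F}_j$ and $(R,Z_2)$. Note that $\mathcal{G}_j$ determines $H$, $\xi_{j-1}$, and $C_j$. Because $T_j,\ldots,T_{m+1}$ are held by node~1 and are independent of the other data, the rectangle property implies that
\begin{align}
(T_j,\ldots,T_{m+1})\text{ has the same conditional law given $\mathcal{G}_j$ as given $\mathcal{F}_j$.}\label{eq:rect}
\end{align}
Let $e_j$ be the expected total variation distance between the law of $\nu_j$ given $\mathcal{G}_j$ and the uniform law on $\mathcal{U}$. Clearly, $e_1=0$. We will prove that
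\begin{align}
e_{j+1}\le e_j+\frac{2m}M+o(1),\qquad j=1,\ldots,m.\label{eq:rec}
\end{align}
This suffices. Indeed, on a regular instance with a successful output, the appended point and \eqref{eq:chain} let one compute $\nu_{m+1}$ from $\mathcal{G}_{m+1}$ up to $o(1)$, and hence exactly. The success probability is therefore at most $0.04+1/M+e_{m+1}\le0.07+o(1)$, a contradiction.

To prove \eqref{eq:rec}, fix $j$. For each level-$(j+1)$ cell $C$, consider the relative entropy, in bits, of the law of $T_{j+1}(C)$ given $\mathcal{F}_{j+1}$ with respect to the uniform law. Let $\mathcal{L}$ be the list of cells for which it exceeds $1/L$. By subadditivity of entropy, the expected sum of these relative entropies is at most the mutual information between $T_{j+1}$ and $\Pi_j$ given the rest of $\mathcal{F}_{j+1}$, and hence at most $mb$. Thus, $|\mathcal{L}|$ has mean $O(L^2)$, and $|\mathcal{L}|\le L^3$ with probability $1-o(1)$. Let $E$ be the event that $|\mathcal{L}|\le L^3$ and $C_{j+1}\in\mathcal{L}$. If $C_{j+1}\notin\mathcal{L}$, then \eqref{eq:rect} and Pinsker's inequality show that the law of $\nu_{j+1}$ given $\mathcal{G}_{j+1}$ is within $L^{-1/2}$ of uniform. Therefore, $e_{j+1}\le\Pr(E)+o(1)$.

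Call $\nu\in\mathcal{U}$ {\em heavy} if $\Pr(E\cap\{\nu_j=\nu\}\mid\mathcal{G}_j)\ge1/L$, and let $E'$ be the event that at least $2m+1$ values are heavy. The set of heavy values is determined by $\mathcal{G}_j$ and has at most $2m$ elements outside $E'$. Hence,
\begin{align*}
\Pr(E)\le\Pr(E')+\frac ML+\frac{2m}M+e_j,
\end{align*}
and it remains to show that $\Pr(E')=o(1)$.

{\em Repeating one block.} Consider the following randomized protocol for estimating $S$ from $(G,Z_1)$ and $(R,Z_2)$. Node~1 draws the shifts and tables privately, and the nodes run the first $j-1$ blocks. They then perform $2m+1$ trials. In each trial, node~1 redraws $T_j,\ldots,T_{m+1}$ from their law given $\mathcal{F}_j$, and the nodes run block $j$ starting from the same prefix $\Pi_{j-1}$. Node~1 then computes that trial's list $\mathcal{L}$ and, if it is nonempty, guesses $(\nu_j,C_{j+1})$ uniformly from $\mathcal{U}\times\mathcal{L}$. By \eqref{eq:rect}, given $\mathcal{G}_j$, the trials are independent copies of the true continuation. Thus, on $E'$, with conditional probability at least $(ML^4)^{-(2m+1)}$, the trials have distinct values of $\nu_j$ and all the guesses are right.

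In that case, node~1 knows $2m+1$ affinely independent vectors $\nu$ and, for each of them, the point $\xi_{j-1}+r_jH^{-1}\nu$ up to $O(s_{j+1})=O(\eta r_j)$. The unknown $\xi_{j-1}$ is common to the trials and cancels upon taking differences. Hence, node~1 knows $H^{-1}$ up to $O(\eta)$. Since $\|H\|=O(1)$, it also knows $H$, and therefore $S$, up to $O(\eta)$. It announces its estimate, projected onto $[0,1]^{m\times m}$ and rounded to precision $\eta$, or an arbitrary estimate if its guesses do not yield one. The length of this protocol is at most
\begin{align*}
(m-1)b+(2m+1)b+O(\sqrt{L})\le\tfrac34m^2L+O(\sqrt{L}).
\end{align*}
Proposition~\ref{pro:hidden} now gives
\begin{align*}
\Pr(E')\le(ML^4)^{2m+1}\,O\bigl(2^{-\alpha\sqrt{L}}+2^{-m^2L/4+O(\sqrt{L})}\bigr)=o(1).
\end{align*}
This proves \eqref{eq:rec} and the theorem.
\end{proof}

Corollary~\ref{cor:bits} and Theorem~\ref{thm:lower} together replace \eqref{eq:TL} at high accuracy. For $n\ge5$ and all sufficiently small $\varepsilon$, the number of bits that two nodes need on the cube, with or without randomization, lies between $\Omega(n^2\log(1/\varepsilon))$ and $O(n^2\log n\log(1/\varepsilon))$, where the constants are absolute. The corollary below translates Theorem~\ref{thm:lower} into an upper bound on convergence rates over networks:

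\begin{corollary}\label{cor:upper}
Let $n\ge5$, $\X=[-1,1]^n$, and $\omega_0=1$, and fix a sequence of links. Suppose $\V$ can be split into two nonempty parts such that the fixed-length messages between them total at most $Bt+O(1)$ bits in the first $t$ rounds. Suppose a possibly randomized algorithm satisfies the inequality in \eqref{eq:goal} with probability at least $\frac12$, for each $t$, each $i$, and all $f_i$'s obeying Assumption~\ref{asm:fi}. Then, $\rho\le10B/\lfloor n/5\rfloor^2$.
\end{corollary}

\begin{proof}
Place the two functions of Theorem~\ref{thm:lower} at nodes in different parts, and give every other node the zero function. Two nodes, each simulating one part for $t$ rounds, attain accuracy $\frac N2c_1e^{-\rho t}$ with $Bt+O(1)$ bits. Letting $t\rightarrow\infty$ in Theorem~\ref{thm:lower} gives $B\ge m^2\rho/(13\ln2)$, and $13\ln2<10$.
\end{proof}

For instance, take a graph of bounded degree with weights satisfying $\|W-J\|_2\le\frac12$, such as a single link when $N=2$, and switch it on once every $\tau$ rounds. This network obeys Assumption~\ref{asm:net}. With the message length of Theorem~\ref{thm:rate}, isolating one node in Corollary~\ref{cor:upper} shows that no algorithm has a rate above $O(s\log(nN\tau)/(n^2\tau))$. On such networks, for the cube and $n\ge5$, the rate in \eqref{eq:rate} is therefore optimal up to a factor $O(\log(nN)\log(nN\tau))$.

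\section{Conclusion}\label{sec:concl}

In this paper, we have used the ZGS Lyapunov function as a source of cuts, and have obtained algorithms that converge exponentially for all continuous convex functions of bounded range on a known convex body. The rate does not depend on the functions, and it is attained over finite-capacity, time-varying, doubly stochastic networks of known size and mixing time. We have also shown that, for two nodes on the cube and at high accuracy, each bit of accuracy costs $n^2$ bits of communication, up to a factor $\log n$. It remains open to remove this factor, to prove the lower bound for $\varepsilon$ polynomially small in $n$, and to obtain a curvature-free rate without synchronous rounds or knowledge of the mixing time.

\end{document}
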